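\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{extended}{Extended Theorem 2}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Transferring i.i.d.\ guarantees of proper learners to\\ light-tailed random, dense distributional shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random, dense shift model of Jeong and Rothenh\"ausler, a source distribution arises from the target by randomly reweighting $m$ unobserved bins. For smooth estimators, such a shift is known to act like a loss of sample size. We extend this principle to all proper learners, meaning those whose output lies in the class against which excess risk is measured. No smoothness, convexity, stability or uniform convergence is needed. For gamma weights $W$ with mean one, the expected excess risk on the target is at most $4(1+n/\alpha)$ times the expected excess risk on the source, provided the sample size $n$ and $\alpha=m/\mathrm{Var}(W)$ are at least $32$. The sample mean can attain the factor $1+n/\alpha$. For bounded losses and several correlated sources with subexponential weights, every i.i.d.\ guarantee that holds for all reweightings of the bins carries over to the target, up to a factor $10$ and a term $O(m^{-2})$, if $n$ is at most a small universal multiple of the effective sample size. On countable sample spaces, the order of this sample size is optimal for every bounded loss, in the worst case over exchangeable shifts. Finally, for one source with a fixed weight law, transfer at sample sizes of order $m$ is possible for all bounded losses if and only if the weights have a finite exponential moment.
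\end{abstract}

\section{Introduction}

Most guarantees in statistical learning assume that a model is trained on the population where it will be used. Suppose instead that a risk score is trained at a few hospitals and deployed across a region. Each hospital over-represents some kinds of patients and under-represents others, for many small reasons that nobody records. Which of the usual guarantees can still be trusted?

\citet{jr2024} propose a model for this situation. The target is split into $m$ hidden bins, and each source multiplies the probability of each bin by a random weight. The weights of different sources have a covariance matrix $\Sigma^W$. For a smooth parametric loss, they show that pooling the sources with proportions $\beta$ gives an asymptotic excess risk proportional to $\beta^\intercal\Sigma^W\beta/m$. This is the excess risk of $m/(\beta^\intercal\Sigma^W\beta)$ observations from the target, and that number does not depend on the loss.

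This suggests a general principle: a dense shift should have one effective sample size, valid for all learning problems at once. Applications need such a principle. For instance, the experiments of \citet{jr2024} use boosted trees, which a parametric expansion does not describe.

The standard tools do not establish it. The source can stay at constant total variation distance from the target as $m\to\infty$. Repeated bins distinguish a source sample from a target sample once $n\gg\sqrt m$, so a coupling argument stops far short of $n\asymp m$. Empirical process arguments need uniform convergence, which can fail even for convex Lipschitz losses \citep{ssss2010}. In this paper, we prove the principle for proper learners and light-tailed weights by a different route, and we show that it fails for heavier tails.

\subsection{Summary of contributions}

Throughout, excess risk is measured against the best element of the set in which the learner takes its values. The set and the learner are otherwise arbitrary.

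First, we consider gamma weights, with $\alpha=m/\mathrm{Var}(W)$. For every non-negative loss with finite risks, every learner, and all $n,\alpha\ge32$, Theorem~\ref{thm:gamma} states that
\[
E[\text{excess risk on the target}]\le 4\Big(1+\frac n\alpha\Big)\,E[\text{excess risk on the source}].
\]
The factor $1+n/\alpha$ is the variance inflation of a sample mean. In this sense no learner is more than four times as sensitive to the shift as the sample mean. The inequality has no remainder and no complexity term.

Next, we consider $K$ correlated sources with subexponential weights, and bounded losses. Suppose that a learner has an i.i.d.\ guarantee valid for all reweightings of the bins. Theorem~\ref{thm:multi} shows that the guarantee holds on the target, up to a factor $10$ and a term $O(m^{-2})$, when the learner is run on a pooled subsample. The subsample may have size of order $m/(\kappa\,\beta^\intercal\Sigma^W\beta)$, where $\kappa$ is a tail constant of the weights. The learner is not modified and does not see the bins. If the weights are bounded away from zero, a similar bound holds without subsampling.

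Finally, we prove two converses. Theorem~\ref{thm:minimax} applies to every bounded loss on a countable space. It places the minimax risk over exchangeable dense shifts between the i.i.d.\ minimax risks at two sample sizes whose ratio is a universal constant. Theorem~\ref{thm:tails} shows that, for one source, transfer at sample sizes of order $m$ is possible for all bounded losses exactly when the weights have an exponential moment. Finite variance, which suffices for the distributional central limit theorem, is therefore not enough.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:ood} gives the upper bounds, and Section~\ref{sec:opt} gives the converses. Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\subsection{Related work}

Random perturbations were introduced by \citet{jr2022} to calibrate confidence intervals, and were extended to correlated sources by \citet{jr2024}. Later work treats prediction with proxy outcomes \citep{bansak2024}, temporal shifts \citep{rider2025}, target summaries \citep{zhang2026}, and combinations with covariate shift \citep{jin2026}. These papers analyze particular estimators through their variances or limit laws. Closest to our aim are \citet{lr2025}. In a related model that perturbs only the conditional law of the outcome, they find the effective sample size for local polynomial regression, and give a matching lower bound for one perturbation mechanism. To our knowledge, no earlier result for these models covers arbitrary losses or learners. Variance inflation factors and effective sample sizes go back to survey sampling \citep{kish1965}.

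Comparisons between source and target excess risk are common in transfer learning. \citet{hk2019} assume such a comparison for every hypothesis, and \citet{chen2026} study the conversion between mixture and target excess risk for a fixed pair of distributions. In our setting no multiplicative comparison holds for every hypothesis, since the source and target have different minimizers. Theorem~\ref{thm:gamma} holds on average, for the output of a learner with finitely many observations.

Multiplier inequalities \citep{pw1993,hw2019} compare randomly weighted empirical processes with unweighted ones. They can transfer guarantees that were proved by empirical process methods. \citet{ssss2010} study learning without uniform convergence. Two of their ideas reappear here: running a given learner on a subsample, and using the existence of a learner to control the minimal empirical risk. Their general reductions lose polynomial factors in the sample size, while ours lose constants.

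We also use the concavity of the optimal risk \citep{degroot1962}, the compound Poisson form of the negative binomial law \citep{quenouille1949}, and majorization \citep{moa2011}.

\section{Distributional Uncertainty}\label{sec:model}

In \citet{jr2024}, the target $\PP^0$ is the law of $h(U)$ for a uniform variable $U$, and $[0,1]$ is cut into $m\ge2$ equal intervals. Let $\mu_j$ be the law of $h(U)$ given that $U$ lies in the $j$-th interval. Our bounds are uniform in $h$, so we start from arbitrary distributions $\mu_1,\dots,\mu_m$ on the sample space $\mathcal D$ and call them the bins. For $q$ in the probability simplex $\Delta_m$, set
\[
\PP_q=\sum_{j=1}^m q_j\mu_j,\qquad u=(1/m,\dots,1/m),\qquad \PP^0=\PP_u .
\]
Let $W_j=(W_j^1,\dots,W_j^K)$, $j=1,\dots,m$, be i.i.d.\ vectors with positive entries of mean one and covariance matrix $\Sigma^W$. For $\beta\in\Delta_K$, define
\[
Q^k_j=\frac{W^k_j}{\sum_{i=1}^mW^k_i},\qquad Q^\beta=\sum_{k=1}^K\beta_kQ^k .
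\]
Given the weights, the $k$-th dataset consists of $n_k$ i.i.d.\ observations from $\PP_{Q^k}$. One obtains $n\le\min_kn_k$ i.i.d.\ observations from $\PP_{Q^\beta}$ by repeatedly choosing source $k$ with probability $\beta_k$ and taking an unused observation from it.

\paragraph{Notation.} A learning problem is a measurable loss $\Loss:\Theta\times\mathcal D\to[0,\infty)$ such that each $\Loss(\theta,\cdot)$ is $\PP^0$-integrable. The excess risk under $\PP$ is
\[
\Ex(\theta,\PP)=\int\Loss(\theta,D)\,d\PP-\inf_{\theta'\in\Theta}\int\Loss(\theta',D)\,d\PP ,
\]
and we abbreviate $\Ex(\theta,q)=\Ex(\theta,\PP_q)$. Thus $\Ex(\theta,u)$ is the out-of-distribution error. A \emph{learner} is a measurable, possibly randomized map from $\mathcal D^n$ to $\Theta$. The symbols $P$ and $E$ refer to all randomness, including that of the weights. Fix a class $\mathcal P$ of distributions that contains $\PP_q$ for every $q\in\Delta_m$, for example all distributions. The i.i.d.\ minimax risk is
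\[
r(n)=\inf_{\text{learners }\hat\theta}\ \sup_{\PP\in\mathcal P}\ E_{D_1,\dots,D_n\sim\PP}\big[\Ex(\hat\theta,\PP)\big].
\]
It is non-increasing in $n$.

\paragraph{Strength of a shift.} A random variable $Y$ with mean one is \emph{$\tau$-subexponential} if
\begin{equation}\label{eq:subexp}
E\,e^{s(Y-1)}\le e^{\tau s^2}\qquad\text{for all }|s|\le1/\tau .
\end{equation}
A non-negative $Y$ with mean one satisfies \eqref{eq:subexp} for some $\tau>0$ exactly when it has a finite exponential moment. We call $q\in\Delta_m$ \emph{$N$-dense} if $mq_J$ is $(m/N)$-subexponential, where $J$ is uniform on $\{1,\dots,m\}$. The number $N$ will play the role of an effective sample size.

\section{Out-of-distribution generalization}\label{sec:ood}

\subsection{Gamma weights}

Let $\mathrm{Dir}(\alpha)$ be the Dirichlet law on $\Delta_m$ with all parameters equal to $\alpha/m$. For one source with gamma weights, $Q^1\sim\mathrm{Dir}(\alpha)$ with $\alpha=m/\mathrm{Var}(W^1_1)$.

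\begin{theorem}[Out-of-distribution error of any learner]\label{thm:gamma}
Let $n,\alpha\ge32$ and $Q\sim\mathrm{Dir}(\alpha)$. For any bins, any learning problem, and any learner $\hat\theta$ applied to $n$ i.i.d.\ observations from $\PP_Q$,
\[
E[\Ex(\hat\theta,u)]\le4\Big(1+\frac n\alpha\Big)E[\Ex(\hat\theta,Q)].
\]
The same bound holds for $E[\Ex(\hat\theta,Q')]$, where $Q'$ is an independent copy of $Q$.
\end{theorem}

The second statement concerns deployment at a new site that is itself perturbed. The proof is in Appendix~\ref{app:gamma}, and its idea is as follows. If $C$ counts the observations in each bin, the posterior mean of $Q$ is proportional to $\alpha u+C$. A learner that does well on the source therefore does well on a mixture in which the target has weight $\alpha/(\alpha+n)$. It could still do badly on the target, if it made up for this on the rest of the mixture. To exclude this, we remove a fixed fraction of $\alpha u$ and show that the remainder, with a suitably randomized sample size, is less dispersed in convex order than $Q$ itself. The learner then cannot gain more on the remainder than the best parameter for the source gains on $Q$.

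\begin{remark}[Sharpness]
Take $\Loss(\theta,D)=(\theta-D)^2$, the sample mean, and bins that are point masses with $\mathrm{Var}_{\PP^0}(D)=1$. The expected excess risk is $\alpha/\{n(1+\alpha)\}$ on the source and $(n+\alpha)/\{n(1+\alpha)\}$ on the target. The ratio is $1+n/\alpha$. Hence Theorem~\ref{thm:gamma} is sharp up to the factor $4$ for all $n,\alpha\ge32$.
\end{remark}

\subsection{Multiple correlated sources}

From now on, $c>0$ is a universal constant, fixed in Appendix~\ref{app:multi}.

\begin{theorem}[Transfer of i.i.d.\ guarantees]\label{thm:multi}
Fix $K$, the law of $W_1$, and $\beta\in\Delta_K$. Assume that $\beta^\intercal W_1$ is $\tau$-subexponential and that the loss takes values in $[0,1]$. Let $n_*=\lfloor cm/\tau\rfloor$.
\begin{enumerate}
\item[(i)] Any learner $\hat\theta$ applied to $n\le n_*$ i.i.d.\ observations from $\PP_{Q^\beta}$ satisfies
\[
E[\Ex(\hat\theta,u)]\le2E[\Ex(\hat\theta,Q^\beta)]+8\,r(n_*)+O(m^{-2}).
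\]
\item[(ii)] If $\beta^\intercal W_1\ge w$ almost surely for a constant $w>0$, then any $\Theta$-valued estimator $\hat\theta$, computed from any amount of data, satisfies
\[
E[\Ex(\hat\theta,u)]\le\frac2w\Big\{E[\Ex(\hat\theta,Q^\beta)]+5\,r(n_*)\Big\}+O(m^{-2}).
\]
\end{enumerate}
The remainders, as $m\to\infty$, are uniform over the bins, the learning problem and the estimator.
\end{theorem}

Suppose that a learner has expected excess risk at most $\bar r(n)$ under i.i.d.\ sampling from each member of $\mathcal P$. Since $r(n_*)\le r(n)\le\bar r(n)$, part (i) gives
\begin{equation}\label{eq:transfer}
E[\Ex(\hat\theta,u)]\le10\,\bar r(n)+O(m^{-2})\qquad\text{for all }n\le n_* .
\end{equation}
Part (ii) applies to the weighted empirical risk minimizer of \citet{jr2024}. Once its excess risk on the pooled source is at most $r(n_*)$, its error on the target is at most $12\,r(n_*)/w+O(m^{-2})$. Here $r(n_*)$ is the worst-case risk of the \emph{best} i.i.d.\ learner, which need not be an empirical risk minimizer. Appendix~\ref{app:multi} proves a non-asymptotic version of the theorem for all exchangeable perturbations.

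\begin{remark}[The role of the distributional covariance]
Write $\tau=\kappa\,\beta^\intercal\Sigma^W\beta$. If $E\exp\{v^\intercal(W_1-\mathbf 1)\}\le\exp(\kappa\,v^\intercal\Sigma^Wv)$ for all $v\in\mathbb R^K$, then one value of $\kappa$ serves for all $\beta$. In that case $n_*$ is maximized by the minimizer of $\beta^\intercal\Sigma^W\beta$. The weights derived by \citet{jr2024} for smooth parametric losses thus give the largest $n_*$ for every learning problem.
\end{remark}

\begin{example}[Learning without uniform convergence]
Let $\Theta$ be the unit ball of a separable Hilbert space, and let the loss be convex and $1$-Lipschitz in $\theta$, with values in $[0,1]$. Empirical risks need not converge uniformly, yet averaged projected stochastic gradient descent has $\bar r(n)=O(n^{-1/2})$ \citep{ssss2010}. By \eqref{eq:transfer}, running it for $n_*$ steps gives out-of-distribution error $O(\sqrt{\kappa\,\beta^\intercal\Sigma^W\beta/m})$. In the same way, any i.i.d.\ rate $d/n$ over $\mathcal P$ becomes $O(d\,\kappa\,\beta^\intercal\Sigma^W\beta/m)$, with no logarithmic loss and with $d\ge1$ allowed to grow with $m$.
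\end{example}

\begin{example}[Why subsampling can be needed]
Take one source with exponential weights, $\mathcal D=\{1,\dots,m\}$, and $\mu_j$ the point mass at $j$. Fix $\delta\in(0,1/2)$ with $\delta m$ an integer. Let $\Theta$ consist of the subsets $B$ of size $\delta m$, with loss $1_{D\in B}$, and a default with constant loss $\delta^2$. Always choosing the default shows that $r(n)\le\delta^2$. As $m\to\infty$, the source mass of the lightest $\delta m$ bins tends to $\int_0^\delta-\log(1-v)\,dv<\delta^2$. With probability tending to one, the minimizer of the source risk therefore selects these bins and has target excess risk $\delta-\delta^2$. This minimizer is the limit of empirical risk minimization as $n_1\to\infty$ with $m$ fixed. As $\delta$ is arbitrary, part (i) needs a limit on $n$, and part (ii) needs a condition on small weights.
\end{example}

\begin{remark}[Choosing $\beta$ and $n$ from target covariates]
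Neither $m$ nor $\Sigma^W$ has to be known. Suppose that $h$ is fixed, that $n_0$ target covariate vectors are observed, and that $n_k/m\to\infty$ for $k=0,\dots,K$. Let $\phi_1,\phi_2,\dots$ be functions of the covariates that are uncorrelated with unit variance under $\PP^0$. With $\hat\EE^k$ the average over dataset $k$, put
\[
\hat v(\beta)=\frac1L\sum_{\ell=1}^L\Big(\hat\EE^0[\phi_\ell]-\sum_{k=1}^K\beta_k\hat\EE^k[\phi_\ell]\Big)^2,\qquad v(\beta)=\beta^\intercal\Sigma^W\beta .
\]
By Extended Theorem~1 of \citet{jr2024}, $m\hat v(\beta)$ converges in law to $v(\beta)\chi^2_L/L$. Let $\hat\beta$ minimize $\hat v$ over a finite set on which $v$ has a unique minimizer $\beta^*$. Assume that $\beta^{*\intercal}W_1$ is $\tau$-subexponential with $\tau=\kappa v(\beta^*)>0$ and $\kappa$ known. Let $\hat n$ be the largest power of two not exceeding $c/\{2\kappa\hat v(\hat\beta)\}$, and run the learner on $\hat n$ observations pooled according to $\hat\beta$.

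The event $A$ that $\hat\beta=\beta^*$ and $m\hat v(\beta^*)/v(\beta^*)\in[1/2,2]$ has probability tending to one as $m\to\infty$ and then $L\to\infty$. On $A$, the size $\hat n$ is one of three deterministic values in $(cm/(8\tau),cm/\tau]$. For non-increasing $\bar r$, summing \eqref{eq:transfer} over these values gives $E[\Ex(\hat\theta,u)1_A]\le30\,\bar r(\lceil n_*/8\rceil)+O(m^{-2})$.
\end{remark}

\section{Optimality}\label{sec:opt}

In this section $\mathcal P$ is the class of all distributions. A \emph{procedure} is a possibly randomized map from distributions on $\mathcal D$ to $\Theta$. It receives the source distribution itself, so it has unlimited source data. It does not receive the bins or any target data.

For an integer $N$, define the minimax risk under dense shift by
\[
R(N)=\inf_{\text{procedures }\mathcal A}\ \sup\ E\big[\Ex(\mathcal A(\PP_Q),u)\big].
\]
The supremum is over all $m\ge N$, all bins, and all exchangeable $Q\in\Delta_m$ that are almost surely $N$-dense.

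\begin{theorem}[Dense shift and finite sample size]\label{thm:minimax}
For every learning problem on a countable sample space with loss in $[0,1]$, and every integer $N\ge32/c$,
\[
r(N)\le R(N)\le10\,r(\lfloor cN\rfloor).
\]
\end{theorem}

In particular, such a problem is learnable under dense shift if and only if it is learnable from i.i.d.\ data, and polynomial minimax rates are the same in the two settings. The lower bound is for the worst perturbation law of a given strength. A particular weight law may be easier.

The next result fixes the weight law and determines when transfer is possible.

\begin{theorem}[Exponential moments are necessary and sufficient]\label{thm:tails}
Let $K=1$ and fix the law of the weight $W$. The following are equivalent.
\begin{enumerate}
\item[(a)] $Ee^{sW}<\infty$ for some $s>0$.
\item[(b)] There are constants $b_1,b_2>0$ such that, for all large $m$ and every learning problem on a finite sample space with loss in $[0,1]$, some procedure $\mathcal A$ satisfies
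\[
\sup_{\mu_1,\dots,\mu_m}E\big[\Ex(\mathcal A(\PP_{Q^1}),u)\big]\le b_1\Big\{r(\lfloor b_2m\rfloor)+\frac1m\Big\}.
\]
The procedure may depend on $m$ and on the law of $W$.
\end{enumerate}
\end{theorem}

For example, log-normal weights have all moments but violate (b). With heavy tails, the shift can make one bin look much more common than sampling noise ever would, and no procedure can tell whether that bin really is common in the target. The proofs are in Appendices~\ref{app:minimax} and~\ref{app:tails}.

\section{Discussion}\label{sec:disc}

Under light-tailed dense shifts, proper learning methods do not need to be analyzed one at a time. An existing i.i.d.\ guarantee can be used directly, after pooling the sources and limiting the sample to its effective size. Both choices can be made without reference to the loss.

The results have several limits. They bound expected excess risk relative to the whole output set $\Theta$, and make no claim about improper learners compared with a smaller class. In Theorem~\ref{thm:multi}, the i.i.d.\ guarantee must hold for all reweightings of the bins. This covers distribution-free bounds, but not guarantees that rely on a smoothness property destroyed by reweighting. The proportions $\beta$ are non-negative. Finally, our value of $c$ is very small and has not been optimized, so it identifies only the order of the subsample size. For gamma weights, Theorem~\ref{thm:gamma} has moderate constants: taking $n\le\alpha$ costs a factor of at most $8$.

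\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}

\subsection{Reduction to bin counts}\label{app:reduction}

Let $x(\theta)\in[0,\infty)^m$ have entries $\int\Loss(\theta,D)\,d\mu_j$. A sequence of such vectors along which $\ip{x(\theta)}u$ tends to its infimum is bounded. Let $x^*$ be a limit point, and define
\[
F(q)=\sup_{\theta\in\Theta}\ip{x^*-x(\theta)}{q},\qquad q\in[0,\infty)^m .
\]
As a supremum of linear functions, $F$ is convex and positively homogeneous, and Jensen's inequality applies to it. Moreover $0\le F(q)\le\ip{x^*}q$ and $F(u)=0$. For $q\in\Delta_m$,
\begin{equation}\label{eq:excess}
\Ex(\theta,q)=\ip{x(\theta)-x^*}{q}+F(q).
\end{equation}

Now let $Q\in\Delta_m$ be random. Given $Q$, draw labels $J_1,J_2,\dots$ i.i.d.\ from $Q$, and then draw $D_i\sim\mu_{J_i}$ independently. Let $C^{(i)}\in\mathbb N^m$ count the first $i$ labels, and write $C=C^{(n)}$. Given $C$, the sequence $J_1,\dots,J_n$ is a uniformly random arrangement, whatever the value of $Q$. Hence $\hat\theta$ and $Q$ are independent given $C$. Put
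\[
y=E[x(\hat\theta)\mid C]-x^*,\qquad \bar Q=E[Q\mid C].
\]
When $y$ is finite, \eqref{eq:excess} gives
\begin{equation}\label{eq:cond}
E[\Ex(\hat\theta,u)\mid C]=\ip yu,\qquad E[\Ex(\hat\theta,Q)\mid C]=\ip y{\bar Q}+E[F(Q)\mid C].
\end{equation}
Since $y$ is an average of vectors $x(\theta)-x^*$ with $\theta\in\Theta$, we also have
\begin{equation}\label{eq:proper}
\ip yq+F(q)\ge0\qquad\text{for all }q\in[0,\infty)^m .
\end{equation}
This is where properness is used.

\subsection{Auxiliary Lemma for Theorem~\ref{thm:gamma}}

\begin{lemma}\label{lem:nb}
For each $t>0$ there is $\nu\in(0,5/8]$ with the following property. Let $Z$ be gamma with shape $a>0$ and rate one, and let $X$ be Poisson with mean $tZ$ given $Z$. Then $X$ can be coupled with a variable $Z'$, distributed as $(t+\nu)Z$, so that $E[Z'\mid X]=X+\nu a$.
\end{lemma}

\begin{proof}
Let $\lambda=t/(1+t)$ and $z=\lambda^{1/4}$. The generating function
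\[
E\,s^X=\{1+t(1-s)\}^{-a}=\exp\Big\{a\sum_{i\ge1}\frac{\lambda^i}i(s^i-1)\Big\}
\]
shows that $X$ is compound Poisson, with jumps of size $i$ at rate $a\lambda^i/i$. Let $X'$ be a sum of $4X$ independent standard exponential variables. Then $X'$ is compound Poisson with L\'evy density
\[
a\sum_{i\ge1}\frac{\lambda^i}{i}\,\frac{s^{4i-1}e^{-s}}{(4i-1)!}
=\frac{ae^{-s}}s\cdot4\sum_{i\ge1}\frac{(zs)^{4i}}{(4i)!}
=\frac{ae^{-s}}s\big\{e^{zs}+e^{-zs}+2\cos(zs)-4\big\}
\le\frac{ae^{-(1-z)s}}s ,\qquad s>0.
\]
The right side is the L\'evy density of $Z/(1-z)$. Let $X''\ge0$ be independent of $(X,X')$ and infinitely divisible, with no drift and with L\'evy density equal to the difference of the two sides. Then $Z'=(X'+X'')/4$ is distributed as $Z/\{4(1-z)\}$, and $E[Z'\mid X]=X+E[X'']/4$. Taking expectations shows that $E[X'']/4=\nu a$, where
\[
\nu=\frac1{4(1-z)}-t=\frac1{4(1-z)}-\frac{z^4}{1-z^4}=\frac14\cdot\frac{1+2z+3z^2+4z^3}{1+z+z^2+z^3}.
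\]
The last fraction is an average of $1,2,3,4$ with decreasing weights, so it is at most $5/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gamma}}

\begin{proof}
Write $T=E[\Ex(\hat\theta,u)]$, $S=E[\Ex(\hat\theta,Q)]$ and $G=E[F(Q)]\ge0$. By \eqref{eq:excess}, $E[\Ex(\hat\theta,Q')]=T+G$. Both claims therefore follow from
\begin{equation}\label{eq:strong}
T+G\le4(1+n/\alpha)\,S .
\end{equation}
We may assume $S<\infty$. Then $y$ is finite, because $C$ takes finitely many values and $\bar Q=(\alpha u+C)/(\alpha+n)$ has positive entries.

By \eqref{eq:cond}, $E\ip yu=T$ and $E\ip y{\bar Q}=S-G$. For $i>n$, the conditional law of $J_i$ given $C$ is $\bar Q$. For $i\le n$, it is $C/n=\{(\alpha+n)\bar Q-\alpha u\}/n$. Thus
\begin{equation}\label{eq:labels}
E[y_{J_i}]=S-G-\frac\alpha n\,(T+G-S)\,1_{i\le n}.
\end{equation}

Represent $Q$ as $Z/|Z|$, where $Z_1,\dots,Z_m$ are i.i.d.\ gamma with shape $a=\alpha/m$ and rate one, and $|Z|=\sum_jZ_j$. The sum $|Z|$ is independent of $Q$. Let $t=n/\alpha$, and let $M$ be Poisson with mean $t|Z|$ given $Z$ and the labels. Then $M$ is independent of $(Q,J_1,J_2,\dots)$, with mean $n$ and variance $n+n^2/\alpha$. Consequently
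\[
\rho:=\frac{E\min(M,n)}n=1-\frac{E|M-n|}{2n}\ge1-\frac12\sqrt{\frac1n+\frac1\alpha}\ge\frac78 .
\]
Multiplying \eqref{eq:labels} by $P(M\ge i)$ and summing over $i$ gives
\begin{equation}\label{eq:linear}
E\ip y{C^{(M)}}=n(S-G)-\alpha\rho\,(T+G-S).
\end{equation}

Given $Z$, the entries of $C^{(M)}$ are independent Poisson variables with means $tZ_j$. They are therefore also independent unconditionally. Apply Lemma~\ref{lem:nb} independently in each coordinate. Jensen's inequality and homogeneity yield
\begin{equation}\label{eq:convex}
E\,F(C^{(M)}+\nu\alpha u)\le(t+\nu)\,E\,F(Z)=(t+\nu)\,E|Z|\,E\,F(Q)=(n+\nu\alpha)\,G .
\end{equation}

Finally, take $q=C^{(M)}+\nu\alpha u$ in \eqref{eq:proper}. By \eqref{eq:linear} and \eqref{eq:convex},
\begin{align*}
0&\le n(S-G)-\alpha\rho(T+G-S)+\nu\alpha T+(n+\nu\alpha)G\\
&=(n+\alpha\rho)\,S-\alpha(\rho-\nu)(T+G).
\end{align*}
Since $\rho\le1$ and $\rho-\nu\ge7/8-5/8=1/4$, this proves \eqref{eq:strong}.
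\end{proof}

The quantity $G$ does not depend on the learner, and $T\ge0$. Applying \eqref{eq:strong} to nearly minimax learners gives a consequence that we use below:
\begin{equation}\label{eq:gap}
E\,F(Q_\alpha)\le8\,r(n)\qquad\text{if }Q_\alpha\sim\mathrm{Dir}(\alpha)\text{ and }32\le n\le\alpha .
\end{equation}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

We use the constants $c_2=10^{-7}$, $c_1=c_2/28$, $c_0=c_1/64$ and $c=c_0/32$.

\subsection{Extended Theorem~\ref{thm:multi}}

\begin{extended}
Let the loss take values in $[0,1]$, let $Q\in\Delta_m$ be exchangeable, and let $n$ be an integer with $32\le n\le8cN$. Put
$\eta=P(Q\text{ is not }N\text{-dense})+e^{-\sqrt m}\,1_{n>m/2}$.
\begin{enumerate}
\item[(i)] Any learner applied to at most $n$ i.i.d.\ observations from $\PP_Q$ satisfies
\[
E[\Ex(\hat\theta,u)]\le2E[\Ex(\hat\theta,Q)]+8\,r(n)+3\eta .
\]
\item[(ii)] For $\omega\in(0,1/2]$, any random element $\hat\theta$ of $\Theta$, with arbitrary dependence on $Q$, satisfies
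\[
\omega\,E[\Ex(\hat\theta,u)]\le E[\Ex(\hat\theta,Q)]+5\,r(n)+2\eta+P\big(\min_jmQ_j<\omega\big).
\]
\end{enumerate}
\end{extended}

Three facts follow directly from \eqref{eq:subexp}. A $\tau$-subexponential variable is $\tau'$-subexponential for all $\tau'\ge\tau$. If $Y$ is $\tau$-subexponential and $b\ge1$, then $1+b(Y-1)$ is $b^2\tau$-subexponential. The $N$-dense vectors form a closed, convex, permutation-invariant set. Inequalities between vectors are understood entrywise.

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:multi}}

The first two lemmas compare a general perturbation with a Dirichlet one.

\begin{lemma}\label{lem:scalar}
Let $Y\ge1/2$ be $\tau$-subexponential, and let $Z$ be gamma with mean one and shape $c_1/\tau$. Then $E(Y-b)_+\le E(Z-b)_+$ for all real $b$.
\end{lemma}

\begin{proof}
For $b\le1/2$ the left side equals $1-b$ and the claim is Jensen's inequality. Let $b>1/2$, and write $Z_a$ for a gamma variable with mean one and shape $a$. If $a<a'$, then $Z_a$ is distributed as $Z_{a'}$ times an independent rescaled beta variable with mean one. So $E(Z_a-b)_+$ is non-increasing in $a$, and it suffices to prove the claim for some $a\ge c_1/\tau$.

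\emph{Case $\tau\le c_2$.} Take $a=c_2/\tau\ge1$. Write $b-1=\sigma d$ with $\sigma=\pm1$ and $d\ge0$, and let $g(d)=\min(d,d^2)$. As the means agree, it suffices to compare the values of $H(\cdot)=E(\sigma(\cdot-1)-d)_+$. By \eqref{eq:subexp}, $H(Y)\le s^{-1}e^{\tau s^2-sd}$ for $0<s\le1/\tau$. Choosing $s=\max\{\tau^{-1/2},\min(d,1)/(2\tau)\}$ gives
\[
H(Y)\le e\sqrt\tau\,e^{-g(d)/(4\tau)} .
\]
For $z\ge-3/4$ we have $z-\log(1+z)\le2g(|z|)$ and $\log(1+z)\le1+g(|z|)$. By Stirling's bound, the density of $Z_a$ at $1+z$ is then
\[
\frac{a^ae^{-a}}{\Gamma(a)}\cdot\frac{e^{-a\{z-\log(1+z)\}}}{1+z}\ge\frac{\sqrt a}{3e}\,e^{-3ag(|z|)} .
\]
Let $\delta=1/(4\sqrt a)$. On the range $d\le\sigma z\le d+\delta$ we have $z\ge-3/4$ and $g(|z|)\le4g(d)+4\delta^2$. Integrating over this range gives
\[
H(Z_a)\ge\frac{\delta^2}2\cdot\frac{\sqrt a}{3e}\,e^{-12ag(d)-3/4}\ge\frac{e^{-12ag(d)}}{600\sqrt a}.
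\]
Since $a\tau=10^{-7}$, it follows that $H(Y)\le H(Z_a)$.

\emph{Case $\tau>c_2$.} Let $\tau'=\max(\tau,1)\le\tau/c_2$ and $a=1/(28\tau')\ge c_1/\tau$. We have $Ee^{Y/\tau'}\le e^{2/\tau'}\le1+7/\tau'$ and $e^{Y/\tau'}-1\ge e^{b/\tau'}(Y-b)_+/\tau'$. Also $(Y-b)_+\le Y-1/2$. Therefore
\[
E(Y-b)_+\le\min\big\{\tfrac12,\,7e^{-b/\tau'}\big\}\le\tfrac12\,14^{1/7}e^{-b/(7\tau')}\le\tfrac34e^{-4ab}.
\]
The size-biased law of $Z_a$ is gamma with shape $a+1$ and rate $a$. It dominates the exponential law with rate $a$. Hence $E(Z_a-b)_+\ge\frac34E[Z_a1_{Z_a\ge4b}]\ge\frac34e^{-4ab}$.
\end{proof}

\begin{lemma}\label{lem:vector}
Let $\tilde Q\in\Delta_m$ be exchangeable and almost surely $N$-dense, with $\tilde Q\ge\frac78u$. Then $EF(\tilde Q)\le EF(Q_\alpha)$, where $Q_\alpha\sim\mathrm{Dir}(\alpha)$ and $\alpha=c_1N/16$.
\end{lemma}

\begin{proof}
By conditioning on the order statistics, we may assume that $\tilde Q=q_\pi$ is a uniformly random permutation of a fixed vector $q$. For uniform $J$, the variable $Y=1+4(mq_J-1)$ is at least $1/2$ and is $(16m/N)$-subexponential. Let $Z_1,\dots,Z_m$ be i.i.d.\ gamma with mean one and shape $\alpha/m$, and let $\gamma$ be the vector of their expected order statistics. We show that $\gamma$ majorizes $mq$. Both vectors have sum $m$.

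Fix $1\le i\le m-1$ and let $v=i/m$. Choose $b$ with $P(Z_1>b)=v$, and put
\[
I=E[(Z_1-1)1_{Z_1>b}]=E(Z_1-b)_++v(b-1)\ge0 .
\]
For any set $B$ of $i$ bins, Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:top}
\frac4m\sum_{j\in B}(mq_j-1)=E[(Y-1)1_{J\in B}]\le E(Y-b)_++v(b-1)\le I .
\end{equation}

Next, using only the indicators $1_{Z_j>b}$, select $i$ indices, of which as many as possible have $Z_j>b$. Let $X\sim\mathrm{Bin}(m,v)$ be the total number of indices with $Z_j>b$, and let $d=E(i-X)_+$. Given the indicators, $Z_j-1$ has mean $I/v$ if $Z_j>b$ and mean $-I/(1-v)$ otherwise. The selected values of $Z_j-1$ therefore have expected sum
\[
\frac Iv(i-d)-\frac{I}{1-v}\,d=mI\Big(1-\frac d{\mathrm{Var}(X)}\Big)\ge mI\Big(1-\frac1{\sqrt2}\Big)\ge\frac{mI}4 .
\]
Here we used $d=\frac12E|X-i|\le\frac12\sqrt{\mathrm{Var}(X)}$ and $\mathrm{Var}(X)=i(m-i)/m\ge1/2$. The $i$ largest values have at least this expected sum. Together with \eqref{eq:top}, this proves the majorization.

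A vector majorized by $\gamma$ is a convex combination of permutations of $\gamma$ \citep[Chapter~2]{moa2011}. Hence $EF(mq_\pi)\le EF(\gamma_\pi)$. The conditional mean of $Z$ given its ranks is a uniformly random permutation of $\gamma$. So $EF(\gamma_\pi)\le EF(Z)=m\,EF(Q_\alpha)$.
\end{proof}

The next lemma shows that a small sample rarely gives convincing evidence that any bin is light.

\begin{lemma}\label{lem:posterior}
Let $Q$ be exchangeable and almost surely $N$-dense, and let $1\le n\le2^{-13}N$. Then $\bar Q\ge\frac{15}{16}u$, except on an event of probability at most $e^{-\sqrt m}1_{n>m/2}$.
\end{lemma}

\begin{proof}
Let $\tau=m/N$ and $v=\exp(-2^{-10}/\tau)$. Suppose that $q$ is $N$-dense and that the average of $mq_j$ over a set of at least $vm$ bins equals $1-d$. With $s=1/(32\tau)$, Jensen's inequality and \eqref{eq:subexp} give $ve^{sd}\le e^{\tau s^2}$. Thus
\begin{equation}\label{eq:light}
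d\le\tau s+\frac{2^{-10}}{\tau s}=\frac1{16}.
\end{equation}
If $v\le1/m$, this applies to single bins and the lemma follows. Assume $v>1/m$.

For a fixed count vector $z$ with $z_i\ge z_j$, exchanging $Q_i$ and $Q_j$ shows that
\[
2E\Big[(Q_i-Q_j)\prod_lQ_l^{z_l}\Big]=E\Big[(Q_i-Q_j)\big(Q_i^{z_i-z_j}-Q_j^{z_i-z_j}\big)(Q_iQ_j)^{z_j}\prod_{l\ne i,j}Q_l^{z_l}\Big]\ge0 .
\]
By Bayes' formula, $C_i\ge C_j$ implies $\bar Q_i\ge\bar Q_j$. Let $B=\{j:C_j=0\}$. If $B$ is non-empty, $\min_j\bar Q_j$ thus equals the average of $\bar Q_j$ over $B$. The vector $\bar Q$ is $N$-dense by convexity. By \eqref{eq:light}, the conclusion holds whenever $|B|\ge vm$.

Let $t=n/m$. The assumption on $n$ gives $v\le e^{-8t}$. If $t\le1/2$, then $|B|\ge(1-t)m\ge vm$ always. If $t>1/2$, then $v\le4^{-t}/2$, while
\[
E[\,|B|\mid Q]=\sum_j(1-Q_j)^n\ge m(1-1/m)^n\ge m4^{-t}.
\]
Given $Q$, the labels are independent, and changing one label changes $|B|$ by at most one. The inequality of \citet{mcdiarmid1989} bounds the probability of a downward deviation $x$ by $e^{-2x^2/n}$. So
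\[
P(|B|<vm)\le\exp\Big(-\frac{m16^{-t}}{2t}\Big)\le\exp(-me^{-4t})\le\exp(-m\sqrt v)\le e^{-\sqrt m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:core}
Let the loss take values in $[0,1]$. Let $Q$ be exchangeable and almost surely $N$-dense, and let $32\le n\le c_0N$. Any learner applied to $n$ i.i.d.\ observations from $\PP_Q$ satisfies
\[
\tfrac12E[\Ex(\hat\theta,u)]+EF(Q)\le E[\Ex(\hat\theta,Q)]+4\,r(n)+\tfrac32e^{-\sqrt m}1_{n>m/2}.
\]
\end{lemma}

\begin{proof}
Let $A=\{\bar Q\ge\frac{15}{16}u\}$. Put $\tilde Q=2\bar Q-u$ on $A$ and $\tilde Q=u$ otherwise. The law of $(Q,C)$ is invariant under simultaneous permutations, so $\tilde Q$ is exchangeable. It is $(N/4)$-dense and satisfies $\tilde Q\ge\frac78u$. Lemma~\ref{lem:vector} and \eqref{eq:gap}, with $\alpha=c_1N/64=c_0N\ge n$, give $EF(\tilde Q)\le8r(n)$.

On $A$, inequality \eqref{eq:proper} yields
\[
\tfrac12\ip yu=\ip y{\bar Q}-\tfrac12\ip y{\tilde Q}\le\ip y{\bar Q}+\tfrac12F(\tilde Q).
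\]
Add $E[F(Q)\mid C]$ to both sides. By \eqref{eq:cond},
\[
E\big[\tfrac12\Ex(\hat\theta,u)+F(Q)\mid C\big]\le E[\Ex(\hat\theta,Q)\mid C]+\tfrac12F(\tilde Q)\qquad\text{on }A .
\]
Outside $A$, the left side is at most $3/2$ and the right side is non-negative. Take expectations and apply Lemma~\ref{lem:posterior}, noting that $c_0\le2^{-13}$.
\end{proof}

\subsection{Proof of Extended Theorem~\ref{thm:multi}}

\begin{proof}
Note that $n\le8cN=c_0N/4$.

For (i), a learner that uses fewer than $n$ observations can be viewed as one that discards the rest. The event that $Q$ is $N$-dense is permutation invariant, so $Q$ remains exchangeable given this event. Apply Lemma~\ref{lem:core} conditionally on it, and bound $\Ex(\hat\theta,u)$ by one on its complement.

For (ii), let $A$ be the event that $Q$ is $N$-dense and $Q\ge\omega u$. Put $Q^\circ=(Q-\omega u)/(1-\omega)$ on $A$ and $Q^\circ=u$ otherwise. Then $Q^\circ\in\Delta_m$ is exchangeable and $(N/4)$-dense. Applying Lemma~\ref{lem:core} to $Q^\circ$ and to nearly minimax learners gives
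\[
EF(Q^\circ)\le5\,r(n)+\tfrac32e^{-\sqrt m}1_{n>m/2}.
\]
On $A$, for every $\theta\in\Theta$, identity \eqref{eq:excess} and the definition of $F$ give
\[
\omega\,\Ex(\theta,u)=\ip{x(\theta)-x^*}{Q}+(1-\omega)\ip{x^*-x(\theta)}{Q^\circ}\le\Ex(\theta,Q)+F(Q^\circ).
\]
Outside $A$ the left side is at most one. Substitute $\hat\theta$ and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
The vector $Q^\beta$ is exchangeable. We apply the extended theorem with $N=m/(8\tau)$, $n=n_*$ and $\omega=w/2$. Here $w\le1$, since the weights have mean one. It remains to bound the exceptional probabilities by $O(m^{-2})$. They depend only on the weights, which gives the stated uniformity.

Call an event \emph{typical} if its complement has probability $O(m^{-2})$. By Markov's inequality, an average of $m$ i.i.d.\ variables with a finite fourth moment is typically within any fixed distance of its mean.

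Let $\xi_j=\beta^\intercal W_j$. If $\beta_k>0$, then $W^k_j\le\xi_j/\beta_k$ has all moments. Hence, for each fixed $\delta\in(0,1/2]$, typically
\begin{equation}\label{eq:normalize}
|mQ^\beta_j-\xi_j|\le\delta\xi_j\qquad\text{for all }j .
\end{equation}
In the setting of part (ii), this implies $\min_jmQ^\beta_j\ge w/2$.

Define
\[
\varphi(s,z)=z^2\int_0^1(1-b)e^{bsz}\,db,\qquad\text{so that}\qquad e^{sz}=1+sz+s^2\varphi(s,z).
\]
For $|s|\le1/(8\tau)$ and $|z|\le1+\frac32\xi$, the function $\varphi$ and its first partial derivatives are bounded in absolute value by $H(\xi)=A_\tau(1+\xi)^3e^{3\xi/(16\tau)}$, where $A_\tau$ depends only on $\tau$. Since $Ee^{\xi_1/\tau}<\infty$, the variable $(1+\xi_1)H(\xi_1)$ has a finite fourth moment. Let $h_0$ be its mean. The average of $(1+\xi_j)H(\xi_j)$ is typically at most $2h_0$.

Take $\delta=\min\{1/2,\tau/(6h_0)\}$ and a finite grid of mesh $\delta$ in $\{|s|\le1/(8\tau)\}$. On the typical events above, replacing $mQ^\beta_j$ by $\xi_j$ and $s$ by its nearest grid point changes $\frac1m\sum_j\varphi(s,mQ_j^\beta-1)$ by at most $2\delta h_0$. The same change in $s$ moves $E\varphi(s,\xi_1-1)$ by at most $\delta h_0$. At every grid point, $\frac1m\sum_j\varphi(s,\xi_j-1)$ is typically within $\tau/2$ of its mean. So, typically,
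\[
\frac1m\sum_j\varphi(s,mQ^\beta_j-1)\le E\varphi(s,\xi_1-1)+\tau\qquad\text{for all }|s|\le\frac1{8\tau}.
\]
Because $\sum_j(mQ^\beta_j-1)=0$, it follows for these $s$ that
\[
\frac1m\sum_je^{s(mQ^\beta_j-1)}\le Ee^{s(\xi_1-1)}+\tau s^2\le e^{\tau s^2}+\tau s^2\le e^{8\tau s^2}.
\]
Thus $Q^\beta$ is typically $m/(8\tau)$-dense.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
For the upper bound, draw $n=\lfloor cN\rfloor$ observations from the source and apply a nearly minimax learner. Since $n\le m/2$, part (i) of the extended theorem holds with $\eta=0$. It gives $R(N)\le10r(n)$.

For the lower bound, fix a procedure $\mathcal A$. Consider the learner that applies $\mathcal A$ to the empirical distribution of $N$ observations. Let $\PP$ have finite support and rational probabilities. For arbitrarily large $m$, there are point masses $\mu_1,\dots,\mu_m$ with $\PP_u=\PP$. Let $Q$ be uniform on a uniformly random set of $N$ bins. It is exchangeable, and it is $N$-dense, because for $|s|\le v:=N/m$,
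\[
\frac1m\sum_je^{s(mQ_j-1)}=e^{-s}\{1+v(e^{s/v}-1)\}\le\exp\{v(e^{s/v}-1-s/v)\}\le e^{s^2/v}.
\]
Now $\PP_Q$ is the empirical distribution of $N$ bins drawn without replacement. Such a sample is within total variation distance $N^2/m$ of an i.i.d.\ sample. Letting $m\to\infty$, the expected excess risk of our learner at $\PP$ is at most the worst-case risk of $\mathcal A$.

On a countable space, the distributions $\PP$ considered are dense in total variation. For a bounded loss and fixed $N$, the expected excess risk of a learner is continuous in that metric. The bound therefore holds for all $\PP$, and $r(N)\le R(N)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

\begin{proof}
If (a) holds, then $W$ is $\tau$-subexponential for some $\tau$, and (b) follows from \eqref{eq:transfer} with a nearly minimax learner and $n=n_*$.

Suppose that (a) fails. Then there is a sequence $x\to\infty$ along which $\log P(W>x)=o(x)$. All limits below are along this sequence. Set
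\[
m=\lceil1/P(W>x)\rceil,\qquad p=\log m,\qquad \gamma=\frac x{4m},
\]
and write $Q=Q^1$. Markov's inequality gives $m\ge x$, so $\gamma\le1/4$. Also $p=o(x)$, that is, $p/m=o(\gamma)$. Some weight exceeds $x$ with probability at least $1-1/e$, and $\sum_jW_j\le2m$ with probability tending to one. Hence, eventually,
\begin{equation}\label{eq:spike}
P\big(\max_jQ_j\ge2\gamma\big)\ge1/2 .
\end{equation}

\paragraph{The learning problem.} Let $\mathcal D=\{1,\dots,m\}$, and identify distributions on $\mathcal D$ with vectors in $\Delta_m$. With $1/p+1/p'=1$, take
\[
\Theta=\{(\theta_0,\dots,\theta_m)\ge0:\|\theta\|_{p'}\le1\},\qquad \Loss(\theta,j)=1-\tfrac12(\gamma\theta_0+\theta_j)\in[0,1].
\]
For $z\in\mathbb R^m$, let $\Phi(z)=\max_{\theta\in\Theta}\ip\theta{(\gamma,z)}=\|(\gamma,z_+)\|_p$. The excess risk under $q$ is $\frac12\{\Phi(q)-\ip\theta{(\gamma,q)}\}$.

\paragraph{Risk under i.i.d.\ sampling.} Let $\hat q$ be the empirical distribution of $n$ draws from $q$, and let $\hat\theta$ attain $\Phi(\hat q)$. Then
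\[
\ip{\hat\theta}{(\gamma,q)}=2\Phi(\hat q)-\ip{\hat\theta}{(\gamma,2\hat q-q)}\ge2\Phi(\hat q)-\Phi(2\hat q-q).
\]
Since $E\Phi(\hat q)\ge\Phi(q)$, the expected excess risk is at most $\frac12\{E\Phi(2\hat q-q)-\Phi(q)\}$.

Fix $j$, and put $X=n\hat q_j$, $\lambda=nq_j$, $a=\lambda+3p$ and $s=p/a\le1/3$. We use $z_+^p\le a^pe^{s(z-a)}$, the binomial bound $Ee^{2sX}\le\exp\{\lambda(e^{2s}-1)\}$, and $e^{2s}-1-2s\le3s^2$. Since $\lambda s\le p$, they give
\[
E(2X-\lambda)_+^p\le a^p\exp\{\lambda(e^{2s}-1-2s)-3ps\}\le a^p .
\]
By Jensen's inequality and the triangle inequality,
\[
E\Phi(2\hat q-q)\le\big\|\big(\gamma,\,q+\tfrac{3p}n\mathbf 1\big)\big\|_p\le\Phi(q)+\frac{3p\,m^{1/p}}n=\Phi(q)+\frac{3ep}n .
\]
So $r(n)\le5p/n$ for all $n$. For any fixed $b_1,b_2$, the right side of (b) is therefore $O(p/m)=o(\gamma)$.

\paragraph{Risk under the shift.} Consider two scenarios. In the first, $\mu_j$ is the point mass at $j$, so the target is $u$ and the source is $Q$. In the second, a vector $q$ is drawn from the law of $Q$ and every bin equals $q$, so the target and the source are both $q$. The input to the procedure has the same law in both scenarios.

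If $\max_jq_j\ge2\gamma$, then $\|q\|_p\ge2\gamma$, and concavity of $z\mapsto z^{1/p}$ gives $\|(2\gamma,q)\|_p\le\|q\|_p+2\gamma/p$. Also $\|u\|_p=e/m$. For such $q$ and any $\theta$, the excess risks under $u$ and under $q$ have sum at least
\[
\tfrac12\big\{\Phi(u)+\Phi(q)-\|(2\gamma,u+q)\|_p\big\}\ge\frac12\Big(\gamma-\frac{2\gamma}p-\frac em\Big),
\]
which is eventually at least $\gamma/4$. By \eqref{eq:spike}, the expected excess risks of any procedure in the two scenarios have sum at least $\gamma/8$. The second scenario is an average over choices of bins. Hence every procedure has expected excess risk at least $\gamma/16$ for some bins, and (b) fails.
\end{proof}

\end{document}
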